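# A SINGLE THRESHOLD DECIDES GAUSSIAN APPROXIMATION FOR SELF-NORMALIZED MAXIMA OF PREGAUSSIAN POPULATIONS

Claude

*Autonomous unpublished manuscript*

Wu (2026) constructed a fixed pregaussian population whose maximum of self-normalized sums is not approximated by the matching Gaussian maximum. We determine all such populations. For a centered pregaussian sequence with unit variances, either the ordinary sums satisfy the central limit theorem in $\ell^\infty$, or the absolute self-normalized maximum over-rejects along a subsequence at every significance level. No moment beyond the second is assumed. The same dichotomy holds, with the corresponding central limit theorem, for one-sided maxima at positive thresholds and along any dimensions increasing to infinity. For triangular arrays satisfying a Lindeberg condition and a Gaussian small-ball condition, any one threshold in $(0,1]$ is decisive, and the endpoint $1$ is sharp. At these thresholds we bound the error from below, for each individual array, by the tail of its coordinate envelope. For such arrays in polynomial dimension, with bounded marginal moments of some order above two, this tail is the only obstruction. An example shows that pregaussianity cannot be weakened to boundedness of the Gaussian process.

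*MSC2020 subject classifications.* Primary 60F05, 60B12; secondary 62E20, 60G15.

*Keywords and phrases.* Gaussian approximation, self-normalization, pregaussian population, coordinate envelope, converse central limit theorem.

## 1. Introduction

Consider iid rows $X_{n1},\dots,X_{nn}$ in $\mathbb R^{p_n}$ whose coordinates are centered and have variance one. Let $Z_n$ be a centered Gaussian vector with the covariance of a row. With $0/0=0$, put

$$W_{nj}=\frac1{\sqrt n}\sum_{i=1}^nX_{nij},\qquad V_{nj}^2=\frac1n\sum_{i=1}^nX_{nij}^2,\qquad U_{nj}=W_{nj}/V_{nj}.$$

Denote by $M_n,T_n,H_n$ the maxima over $j\le p_n$ of $U_{nj},W_{nj},Z_{nj}$, respectively. A superscript "abs" indicates the maximum of absolute values, and $d_{\rm K}$ is the Kolmogorov distance. Our subject is the signed error

$$D_n(x)=\mathbb P(M_n>x)-\mathbb P(H_n>x).$$

Statements about absolute maxima follow on replacing each row $X$ by $(X,-X)$.

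Qiu, Chen and Shao (2025, Remark 2.4) conjectured that bounded marginal moments of order above two justify this approximation under any dependence. Wu (2026) refuted the conjecture. His Theorem 3.1 has $M_n\Rightarrow\max\{G,1\}$ and $H_n\Rightarrow G\sim N(0,1)$. His Theorems 3.2 and 4.1 have $d_{\rm K}(M_n,H_n)\to1$, the latter within a fixed population. Chernozhukov and Chetverikov (2026) proved the approximation under a correlation gap. Su and Zhao (2026) found the exact order of the worst-case error over rectangles, given the dimension, a marginal moment bound and the gap. Upper bounds involving envelope moments are due to Chang et al. (2025) and Wu, Guo and Zhou (2026).

The negative results in these papers concern specially constructed laws. They do not say whether a given population is a counterexample. In one dimension, converse theorems for individual laws are known: see Giné, Götze and Mason (1997) and, for arrays, Li et al. (2026). We prove such a converse for maxima, starting from a single tail probability.

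We use two assumptions:

$$\max_{j\le p_n}\mathbb E X_{n1j}^2\mathbf 1\{|X_{n1j}|>\varepsilon\sqrt n\}\to0\qquad\text{for every }\varepsilon>0,\tag{1.1}$$

$$b(\eta):=\liminf_n\mathbb P(H_n^{\rm abs}\le\eta)>0\qquad\text{for every }\eta>0.\tag{1.2}$$

Neither restricts the dimension. Condition (1.2) does require strong dependence when the dimension grows, since it makes the Gaussian maximum tight. Both conditions hold in all three constructions of Wu (2026), and for the coordinate projections of every pregaussian population.

Under these assumptions we show that, for any one $x\in(0,1]$, the inequality $\limsup_nD_n(x)\le0$ is equivalent to the existence of couplings with

$$\max_{j\le p_n}(W_{nj}-Z_{nj})_+\to_{\mathbb P}0.\tag{1.3}$$

For absolute maxima, (1.3) becomes $\max_j|W_{nj}-Z_{nj}|\to_{\mathbb P}0$. For a fixed pregaussian population with dimensions increasing to infinity, any one $x>0$ suffices. Thus every pregaussian population that violates the ordinary central limit theorem is a counterexample to the conjecture, at every positive threshold. Mendelson and Zinn (2006) showed that suitably modified empirical processes converge under pregaussianity alone. Self-normalization gives no gain of this kind, even for a test at one level.

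The proof uses a stopping time. Suppose some column departs from its Gaussian behavior in the first half of the sample. With probability bounded below, the remaining rows bring a neighbouring column just under the threshold while keeping all well-behaved columns below it. The departure then causes an extra rejection, provided it helps the numerator more than the denominator. A random reordering of the rows supplies a departure with that property.

Section 2 contains three lemmas. Section 3 treats arrays, and Section 4 treats fixed populations. Section 5 examines what happens without (1.2).

## 2. A skeleton and a stopping argument

In Sections 2 and 3 we assume (1.1) and (1.2), and often suppress the index $n$. Set $\xi_{ij}=X_{nij}/\sqrt n$. Represent $Z_j=\langle g,u_j\rangle$, where $g$ is a standard Gaussian vector and the $u_j$ are Euclidean unit vectors. Then $\mathbb E(X_{n1j}-X_{n1k})^2=|u_j-u_k|^2$.

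We use three standard Gaussian facts; see Ledoux and Talagrand (1991) for the first two.

- *Isoperimetry:* $\mathbb P(\operatorname{dist}(g,A)\le L)\ge\Phi(\Phi^{-1}(\mathbb P(g\in A))+L)$ for closed $A$.
- *Sudakov's inequality:* a $\delta$-separated subset of $\{u_j\}$ has at most $\exp\{C(\mathbb EH_n/\delta)^2\}$ elements.
- *The shift inequality:* $\mathbb P(g-h\in A)\ge e^{-|h|^2/2}\mathbb P(g\in A)$ if $A=-A$. This follows from the Gaussian density and $\cosh\ge1$.

We also use the bound of Chernozhukov, Chetverikov and Kato (2015, Theorem 3):

$$\sup_x\mathbb P(|H_n-x|\le\varepsilon)\le4\varepsilon(1+\mathbb EH_n).\tag{2.1}$$

For a vector $a$ indexed by any set of columns, define

$$\phi_L(a)=\min_{|h|\le L}\max_j|a_j-\langle h,u_j\rangle|.$$

This function is convex and 1-Lipschitz in the maximum norm.

**LEMMA 2.1 (Skeleton).** *There are sets $\mathcal N=\mathcal N_n$ of columns and maps $\pi:\{1,\dots,p_n\}\to\mathcal N$, equal to the identity on $\mathcal N$, such that $\delta_n:=\max_j|u_j-u_{\pi j}|\to0$ and the following hold. Write $A_m=(\sum_{i\le m}\xi_{ik})_{k\in\mathcal N}$.*

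(a) *The variables $H_n^{\rm abs}$ are bounded in $L^2$, and $\mathbb E\max_j|Z_j-Z_{\pi j}|\to0$.*

(b) *Each $A_m$ can be coupled with $\sqrt{m/n}\,(Z_k)_{k\in\mathcal N}$ so that the expected maximum-norm distance is $o(1)$, uniformly in $m\le n$. Moreover,*

$$\max_{k\in\mathcal N}\max_{m\le n}\Big|\sum_{i\le m}\xi_{ik}^2-\frac mn\Big|\to_{\mathbb P}0,\qquad\zeta_n:=\max_{k\in\mathcal N}\max_{i\le n}|\xi_{ik}|\to_{\mathbb P}0.$$

(c) *Given $\eta,\beta>0$, there is $L$, depending only on $\eta,\beta$ and the function $b$, such that*

$$\limsup_n\mathbb P\Big(\max_{m\le n}\phi_L(A_m)>\eta\Big)<\beta.$$

(d) *The variables $M_n^\circ=\max_{k\in\mathcal N}U_k$ and $T_n^\circ=\max_{k\in\mathcal N}W_k$ differ by $o_{\mathbb P}(1)$, and both have Kolmogorov distance $o(1)$ from $H_n$. In particular, $\inf_xD_n(x)\ge-o(1)$.*

PROOF. Isoperimetry, applied to $\{H_n^{\rm abs}\le\eta\}$, gives

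$$\mathbb P(\phi_L(Z)>\eta)\le1-\Phi\big(L+\Phi^{-1}(\mathbb P(H_n^{\rm abs}\le\eta))\big).$$

Take $\eta=1$ and use $H_n^{\rm abs}\le\phi_L(Z)+L$. This bounds $\limsup_n\mathbb E(H_n^{\rm abs})^2$ in terms of $b(1)$. Since $\phi_L(Z)\le H_n^{\rm abs}$, the same display with arbitrary $\eta$ and the Cauchy–Schwarz inequality yield

$$\lim_{L\to\infty}\limsup_n\mathbb E\phi_L(Z)=0,\tag{2.2}$$

at a rate depending only on $b$.

For a fixed integer $r$, Sudakov's inequality provides $1/r$-nets of $\{u_j\}$ of bounded cardinality. We check (b) for these nets. From any choice of $m=m_n$, extract a subsequence along which the cardinality is constant and both $m/n$ and the covariance matrix converge. The Lindeberg theorem applies by (1.1). Bounded second moments upgrade weak convergence to convergence in the Wasserstein distance of order one. The assertion on squares follows by truncation and Kolmogorov's inequality, and it implies $\zeta_n\to_{\mathbb P}0$.

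Now let $r=r_n\to\infty$ slowly enough that (b) persists, and let $\pi j$ be a nearest point of the net. The inequality

$$|Z_j-Z_{\pi j}|\le2\phi_L(Z)+L\delta_n$$

and (2.2) complete (a).

The sequence $\phi_L(A_m)$ is a nonnegative submartingale. By Doob's inequality and (b), the probability in (c) is at most $\{\mathbb E\phi_L(Z)+o(1)\}/\eta$. Thus (2.2) proves (c). Finally, (d) follows from (a), (b) and (2.1). □

We measure each column against its representative in the skeleton. Put

$$d_{ij}=\xi_{ij}-\xi_{i,\pi j},\qquad s_m(j)=\sum_{i\le m}d_{ij},\qquad v_m(j)=\sum_{i\le m}(\xi_{ij}^2-\xi_{i,\pi j}^2).$$

For nonrandom $j$ and $m\le n$,

$$\mathbb Es_m(j)^2\le\delta_n^2,\qquad\mathbb E|v_m(j)|\le2\delta_n.\tag{2.3}$$

Given thresholds $x_n\to x\in(0,\infty)$, define the gain

$$\Gamma_m(j)=x_n+s_m(j)-x_n\sqrt{1+v_m(j)_+}.$$

For one inserted observation of size $a$, this reduces to $a-x_n(\sqrt{1+a^2}-1)$. That function is used by Su and Zhao (2026), who refer to Hall and Wang (2004).

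**LEMMA 2.2 (An early gain causes over-rejection).** *Let $0<\varepsilon\le x$ and $L>0$. Let $\mathcal E_n$ be the event that, for some $m\le n/2$ and some $j$,*

$$\Gamma_m(j)\ge\varepsilon\qquad\text{and}\qquad\phi_L(A_m)\le\varepsilon/16.$$

*Then*

$$D_n(x_n)\ge e^{-(L+x)^2}b(\varepsilon/16)\,\mathbb P(\mathcal E_n)-o(1).\tag{2.4}$$

*Consequently, $\limsup_nD_n(x_n)\le0$ implies*

$$\max_{m\le n/2}\max_j\Gamma_m(j)\to_{\mathbb P}0.\tag{2.5}$$

*Both assertions remain true if $M_n$ is replaced by $T_n$ and $\Gamma_m(j)$ by $s_m(j)$.*

PROOF. Write $\eta=\varepsilon/16$ and $z=x_n-4\eta$, which is positive for large $n$. On $\mathcal E_n$, let $\tau$ be the first admissible $m$ and $J$ the first admissible column at that time. Then $\tau$ is a stopping time, and $J$ is determined by the first $\tau$ rows. Condition on those rows, and let $h$ attain the minimum defining $\phi_L(A_\tau)$.

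Set $h'=zu_{\pi J}-h$ and $\sigma^2=1-\tau/n\in[1/2,1]$. The shift inequality gives

$$\mathbb P\Big(\max_k|\sigma Z_k-\langle h',u_k\rangle|\le\eta\Big)\ge e^{-(L+x_n)^2}\mathbb P(H_n^{\rm abs}\le\eta).$$

Apply the coupling in Lemma 2.1(b) to $A_n-A_\tau$. With conditional probability at least $e^{-(L+x)^2}b(\eta)-o(1)$, where the $o(1)$ is nonrandom,

$$\max_{k\in\mathcal N}|W_k-z\langle u_{\pi J},u_k\rangle|\le3\eta.$$

Because the $u_k$ are unit vectors, this event implies

$$T_n^\circ\le x_n-\eta,\qquad W_{\pi J}\ge x_n-7\eta.\tag{2.6}$$

Next apply (2.3), conditionally, to the rows after $\tau$. Together with Lemma 2.1(b), it shows that on $\mathcal E_n$,

$$W_J=W_{\pi J}+s_\tau(J)+o_{\mathbb P}(1),\qquad V_J^2\le1+v_\tau(J)_++o_{\mathbb P}(1).$$

When (2.6) also holds, therefore,

$$W_J-x_nV_J\ge\Gamma_\tau(J)-7\eta-o_{\mathbb P}(1)\ge9\eta-o_{\mathbb P}(1),$$

whereas $M_n^\circ\le x_n-\eta+o_{\mathbb P}(1)$. Hence $\mathbb P(M_n^\circ\le x_n<M_n)$ is at least the right side of (2.4). By Lemma 2.1(d), this probability equals $D_n(x_n)+o(1)$.

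If $\limsup_nD_n(x_n)\le0$, then $\mathbb P(\mathcal E_n)\to0$ for every $\varepsilon$ and $L$. Lemma 2.1(c) gives (2.5); the maximum there is nonnegative because $\Gamma_m$ vanishes on $\mathcal N$. For $T_n$, use the same proof with $V_J$ replaced by one. □

The last lemma concerns a deterministic list of numbers. An *initial segment* consists of the first $m$ numbers, for some $m$, after a uniformly random reordering.

**LEMMA 2.3 (Random reordering).** *Let $d_1,\dots,d_N$ be real.*

(a) *Suppose $\gamma>0$, $\max_id_i\le\gamma$ and $\sum_id_i\ge2\gamma$. With probability at least $1/(784e)$, some initial segment has sum at least $\gamma/14$ and sum of squares at most $(28\gamma)^2$.*

(b) *For $C,\varepsilon>0$ there is $\gamma=\gamma(C,\varepsilon)>0$ with the following property. If*

$$\sum_id_i\ge-C,\qquad\sum_id_i^2\le4,\qquad\sum_id_i^2\mathbf 1\{|d_i|\le\gamma\}\ge\varepsilon^2,$$

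*then some initial segment has sum at least $\gamma/28$ with probability at least $\varepsilon^2/784$.*

PROOF. Generate the order by independent uniform marks. For any $\theta\in(0,1)$, the indices with marks below $\theta$ form an initial segment, and their indicators $\chi_i$ are iid Bernoulli$(\theta)$.

We use one moment estimate twice. Let $\Xi$ be a sum of independent centered variables bounded by $\gamma$ in absolute value, with variance $\sigma^2\ge\gamma^2/2$. Then $\mathbb E\Xi^4\le3\sigma^4+\gamma^2\sigma^2\le5\sigma^4$, so Hölder's inequality gives

$$\mathbb E\Xi_+=\tfrac12\mathbb E|\Xi|\ge\frac{\sigma}{2\sqrt5}\ge\frac\gamma7.\tag{2.7}$$

For (a), let $k$ be the number of terms below $-\gamma$, and let $I$ index the other terms. Put

$$s=\sum_Id_i\ge(k+2)\gamma,\qquad Q=\sum_Id_i^2,\qquad\theta=\min\{\gamma/s,\gamma^2/Q\}\le\frac1{k+2}.$$

The variable $\Sigma=\sum_I\chi_id_i$ has mean in $(0,\gamma]$ and variance at most $\gamma^2$. Either its mean is $\gamma$ or its variance is at least $\gamma^2/2$. In both cases $\mathbb E\Sigma_+\ge\gamma/7$, using (2.7) in the second. Since $\mathbb E\Sigma^2\le2\gamma^2$, the Paley–Zygmund and Markov inequalities give

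$$\mathbb P(\Sigma\ge\gamma/14)\ge\frac1{392},\qquad\mathbb P\Big(\sum_I\chi_id_i^2>784\gamma^2\Big)\le\frac1{784}.$$

Independently, no index outside $I$ is selected with probability $(1-\theta)^k\ge1/e$. This proves (a).

For (b), take $\theta=\gamma^2/\varepsilon^2$, with $\gamma$ so small that $\theta\le1/2$ and $C\theta\le\gamma/28$. Let $\Sigma=\sum_i(\chi_i-\theta)d_i$. The terms with $|d_i|\le\gamma$ have total variance at least $\gamma^2/2$. The others are independent of them and centered. Jensen's inequality and (2.7) therefore give $\mathbb E\Sigma_+\ge\gamma/7$. Also $\mathbb E\Sigma^2\le4\gamma^2/\varepsilon^2$. Thus $\Sigma\ge\gamma/14$ with probability at least $\varepsilon^2/784$, and on that event $\sum_i\chi_id_i\ge\gamma/28$. □

## 3. Triangular arrays

### 3.1. A lower bound for each array

The expected number of rows containing a large positive entry is

$$\Lambda_n(\varepsilon)=n\,\mathbb P\Big(\max_{j\le p_n}X_{n1j}\ge\varepsilon\sqrt n\Big).$$

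**THEOREM 3.1.** *Assume (1.1) and (1.2). Let $x_n\to x\in(0,\infty)$ and $\varepsilon>0$. There is $c>0$, depending only on $x,\varepsilon$ and $b$, such that, if all $x_n\le1$,*

$$\boxed{D_n(x_n)\ge c\min\{1,\Lambda_n(\varepsilon)\}-o(1).}\tag{3.1}$$

*Without the restriction $x_n\le1$, the same bound holds with $\Lambda_n(\varepsilon)$ replaced by*

$$n\,\mathbb P\big(\varepsilon\sqrt n\le X_{n1j}\le\sqrt n/x_n\text{ for some }j\le p_n\big).\tag{3.2}$$

PROOF. We may decrease $\varepsilon$, so assume $\varepsilon\le\min\{1,x\}$. Let $I=[\varepsilon,\infty)$ in the first case and $I=[\varepsilon,1/x_n]$ in the second. Then

$$x_n+a-x_n\sqrt{1+a^2}\ge\varepsilon/2\qquad(a\in I).\tag{3.3}$$

Indeed, the left side is at least $a-x_na^2/2$, and it increases with $a$ when $x_n\le1$.

Call row $i$ marked if $\xi_{ij}\in I$ for some $j$, and let $J_i$ be the first such column. Write $q$ for the probability of a mark. By Lemma 2.1(d) we may assume $q>0$. Set

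$$N=\min\{\lfloor n/2\rfloor,\lceil1/(4q)\rceil\},$$

and take $L$ from Lemma 2.1(c) with $\eta=\varepsilon/128$ and $\beta=1/8$.

For $i\le N$, let $C_i$ be the event that row $i$ is the first marked row and

$$|s_{i-1}(J_i)|+x_n|v_{i-1}(J_i)|\le\varepsilon/8,\qquad\phi_L(A_{i-1})\le\varepsilon/128.$$

Condition on a marked row $i$. An earlier mark has probability at most $(N-1)q\le1/4$. For large $n$, each displayed condition fails with probability at most $1/8$, by (2.3) and the choice of $L$. Thus $\mathbb P(C_i)\ge q/2$. The $C_i$ are disjoint, so

$$\mathbb P\Big(\bigcup_{i\le N}C_i\Big)\ge Nq/2\ge\min\{1,nq\}/8.$$

On $C_i$, put $a=\xi_{iJ_i}$. Then

$$s_i(J_i)\ge a-|s_{i-1}(J_i)|-\zeta_n,\qquad v_i(J_i)\le a^2+|v_{i-1}(J_i)|.$$

If also $\zeta_n\le\varepsilon/128$, these inequalities and (3.3) give $\Gamma_i(J_i)\ge\varepsilon/4$, and we have $\phi_L(A_i)\le\varepsilon/64$. Apply (2.4) with $\varepsilon/4$ in place of $\varepsilon$. □

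In particular, Gaussian approximation at any threshold in $(0,1]$ requires the envelope condition

$$\Lambda_n(\varepsilon)\to0\qquad\text{for every }\varepsilon>0.\tag{3.4}$$

### 3.2. One threshold suffices

**THEOREM 3.2.** *Assume (1.1) and (1.2), and let $x_n\to x\in(0,\infty)$. Suppose either that all $x_n\le1$ or that (3.4) holds. The following are equivalent.*

(i) $\limsup_nD_n(x_n)\le0$.

(ii) $\sup_{t\ge0}|D_n(t)|\to0$.

(iii) $d_{\rm K}(T_n,H_n)\to0$.

(iv) *The vectors $W_n$ and $Z_n$ admit couplings satisfying (1.3).*

*The same equivalence holds for absolute maxima, with absolute values in (3.4) and with $\max_j|W_{nj}-Z_{nj}|\to_{\mathbb P}0$ in (iv).*

PROOF. We compare each statement with

$$\max_js_n(j)\to_{\mathbb P}0.\tag{3.5}$$

This maximum is nonnegative because $s_n$ vanishes on $\mathcal N$. The implication from (ii) to (i) is immediate.

*Step 1: (i) implies (3.5).* Condition (3.4) holds by hypothesis or by Theorem 3.1. Since $\zeta_n\to_{\mathbb P}0$,

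$$\mathbb P\Big(\max_{i,j}d_{ij}>\gamma\Big)\to0\qquad\text{for every }\gamma>0.\tag{3.6}$$

Suppose $\mathbb P(\max_js_n(j)>\varepsilon)\ge\beta>0$ along a subsequence, for some $\varepsilon>0$. Choose an integer $\ell\ge3$, and then $0<\gamma\le\varepsilon/(2\ell)$, so that

$$2x\big(28\sqrt{2/\ell}+392\gamma\big)\le1/28.\tag{3.7}$$

Split the rows into $\ell$ blocks of size at most $\lceil n/\ell\rceil$. By a union bound, one block size $N$ satisfies

$$\mathbb P\Big(\max_js_N(j)\ge2\gamma\Big)\ge\beta/\ell.$$

By (3.6) and Lemma 2.1(b), with probability at least $\beta/\ell-o(1)$ some column $j$ has

$$s_N(j)\ge2\gamma,\qquad\max_{i\le N}d_{ij}\le\gamma,\qquad\sum_{i\le N}\xi_{i,\pi j}^2\le2/\ell.$$

Reorder the first $N$ rows at random, independently of the data. This does not change their joint law. By Lemma 2.3(a), with conditional probability at least $1/(784e)$ the reordered column has an index $m\le N$ such that

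$$s_m(j)\ge\gamma/14,\qquad Q:=\sum_{i\le m}d_{ij}^2\le(28\gamma)^2.$$

The Cauchy–Schwarz inequality gives $v_m(j)\le2\sqrt{2Q/\ell}+Q$. For large $n$ we have $x_n\le2x$ and $N\le n/2$. Hence, by (3.7),

$$\Gamma_m(j)\ge s_m(j)-\tfrac12x_nv_m(j)_+\ge\gamma/28.$$

This occurs with probability bounded away from zero, contradicting (2.5).

*Step 2: (3.5) is equivalent to each of (iii) and (iv).* Under (3.5), $T_n=T_n^\circ+o_{\mathbb P}(1)$, which gives (iii). Extend the coupling of the skeleton coordinates to the whole vectors by conditional distributions. The identity

$$W_j-Z_j=s_n(j)+(W_{\pi j}-Z_{\pi j})+(Z_{\pi j}-Z_j)$$

then gives (iv).

Conversely, each of (iii) and (iv) implies $\mathbb P(T_n>1)\le\mathbb P(H_n>1)+o(1)$; for (iv), use (2.1). The last assertion of Lemma 2.2 yields $\max_{m\le n/2}\max_js_m(j)\to_{\mathbb P}0$. Splitting the sample into three blocks proves (3.5).

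*Step 3: (3.5) implies (ii).* We first use Ottaviani's stopping argument. Stop when $\max_js_m(j)$ first exceeds $2\varepsilon$, and apply (2.3) to the later rows of a maximizing column. This gives

$$(1-\delta_n^2/\varepsilon^2)\,\mathbb P\Big(\max_{m,j}s_m(j)>2\varepsilon\Big)\le\mathbb P\Big(\max_js_n(j)>\varepsilon\Big).$$

Therefore

$$\max_{m\le n}\max_js_m(j)\to_{\mathbb P}0.\tag{3.8}$$

Fix $C>0$ and $\varepsilon\in(0,1)$. Let $\mathcal B_n$ be the event that some column has $s_n(j)\ge-C$ and $V_j\le1-\varepsilon$. We claim that $\mathbb P(\mathcal B_n)\to0$.

Take $\gamma=\gamma(C,\varepsilon/4)$ from Lemma 2.3(b). With probability tending to one,

$$\max_{k\in\mathcal N}|V_k-1|\le\varepsilon/2,\qquad\zeta_n\le\varepsilon\gamma/32.$$

On the intersection of this event with $\mathcal B_n$, choose a column witnessing $\mathcal B_n$. Write $y=(\xi_{i,\pi j})_i$ and $d=(d_{ij})_i$. Then $|y|\ge1/2$, $|d|\le2$ and $|y+d|\le|y|-\varepsilon/2$. The last inequality implies $\langle y,d\rangle\le-\varepsilon|y|/2$.

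Let $d'$ retain the entries of $d$ that are at most $\gamma$ in absolute value. Since $\sum_i|d_i-d_i'|\le4/\gamma$,

$$|y||d'|\ge\varepsilon|y|/2-4\zeta_n/\gamma,$$

so $|d'|\ge\varepsilon/4$. Reorder all rows at random and apply Lemma 2.3(b). We obtain

$$\mathbb P\Big(\max_{m,j}s_m(j)\ge\gamma/28\Big)\ge\frac{(\varepsilon/4)^2}{784}\{\mathbb P(\mathcal B_n)-o(1)\}.$$

Now (3.8) proves the claim.

Outside $\mathcal B_n\cup\{T_n^\circ>C\}$, every column with $W_j>0$ has $s_n(j)\ge-C$, and hence $V_j>1-\varepsilon$. Uniformly for $t\ge0$,

$$\mathbb P(M_n>t)\le\mathbb P(T_n>(1-\varepsilon)t)+\mathbb P(T_n^\circ>C)+o(1).$$

Use (iii), tightness and (2.1), and let $C\to\infty$ and $\varepsilon\to0$. This proves $\sup_{t\ge0}D_n(t)\le o(1)$. Lemma 2.1(d) supplies the lower bound. □

The endpoint $1$ cannot be increased. In Theorem 3.1 of Wu (2026), conditions (1.1) and (1.2) hold, and $D_n(x)\to0$ for every $x>1$, while (ii) fails. That example therefore fails on the smallest possible set of positive thresholds.

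Student statistics are also covered. They satisfy $t_{nj}=U_{nj}\{(n-1)/(n-U_{nj}^2)\}^{1/2}$, with infinite values allowed. Thus

$$\Big\{\max_jt_{nj}>x\Big\}=\{M_n>x_n\},\qquad x_n=x\Big(\frac n{n-1+x^2}\Big)^{1/2}.\tag{3.9}$$

Here $x_n\to x$, and $x_n\le1$ whenever $x\le1$.

### 3.3. An explicit criterion in polynomial dimension

**COROLLARY 3.3.** *Assume (1.2), $\log p_n=O(\log n)$ and $\sup_n\max_j\mathbb E|X_{n1j}|^r\le K<\infty$ for some $r>2$. Then $\sup_{t\ge0}|D_n(t)|\to0$ if and only if (3.4) holds. Likewise,*

$$d_{\rm K}(M_n^{\rm abs},H_n^{\rm abs})\to0\quad\Longleftrightarrow\quad n^{-1/2}\max_{i\le n,\,j\le p_n}|X_{nij}|\to_{\mathbb P}0.$$

PROOF. The moment bound implies (1.1), so necessity follows from Theorem 3.1.

Assume (3.4), and set $B=n^{(r+2)/(4r)}$. The probability that some column has $k$ entries exceeding $B$ in absolute value is at most $p_n(Kn^{-(r-2)/4})^k$. This tends to zero for a sufficiently large fixed $k$.

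Let $X'_{nij}=X_{nij}\mathbf 1\{|X_{nij}|\le B\}$. Then $\sqrt n|\mathbb EX'_{nij}|\le K\sqrt nB^{1-r}\to0$. Consequently, (3.4) gives

$$T_n\le T_n'+o_{\mathbb P}(1),\qquad T_n'=\max_j\frac1{\sqrt n}\sum_i(X'_{nij}-\mathbb EX'_{nij}).$$

Let $(Z,Z')$ be centered Gaussian with the covariance of $(X_{n1},X'_{n1})$. For iid centered rows with entries bounded by $2B$ and variances in $[1/2,1]$, Theorem 2.1 of Chernozhukov et al. (2022) gives

$$d_{\rm K}\Big(T_n',\max_jZ_j'\Big)\le C\{B^2\log^5(p_nn)/n\}^{1/4}\to0.$$

Also $\operatorname{Var}(Z_j-Z_j')\le KB^{2-r}$, so $\max_j|Z_j-Z_j'|\to_{\mathbb P}0$. Together with (2.1) and $T_n\ge T_n^\circ$, this proves statement (iii) of Theorem 3.2.

For absolute maxima, apply the result to $(X,-X)$. Independence of the rows turns (3.4) into the stated condition. □

The dimension restriction is sharp, as a variant of Wu's common-factor model shows. Suppose $\log p_n/\log n\to\infty$. Choose integers $k\to\infty$ with $k\le\log n$ and $n^{k^2}\le p_n$. Standardize the variables

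$$Y_i+\sqrt{n/k}\,(B_{ij}-n^{-k}),\qquad j\le n^{k^2},$$

where the $Y_i$ are random signs and the $B_{ij}$ are Bernoulli$(n^{-k})$, all independent. Repeat columns to reach dimension $p_n$.

Every fixed marginal moment is bounded, and all entries are $o(\sqrt n)$. The noise variance is at most $n^{1-k}$, so $H_n^{\rm abs}\Rightarrow|G|$. The number of $j\le n^{k^2}$ with $\sum_iB_{ij}=k$ is binomial, with mean eventually at least $(n/k)^k/2\to\infty$. Such a column has $W_j=\sqrt k+O_{\mathbb P}(1)$ and $V_j\le3$. Hence $M_n\to_{\mathbb P}\infty$, although (3.4) holds.

## 4. Fixed populations

Let $\mathcal X=(\mathcal X_j)_{j\ge1}$ have centered coordinates of variance one, and let $\mathcal Z$ be the centered Gaussian sequence with the same covariance. The population is *pregaussian* if $\mathcal Z$ has a tight Borel law on $\ell^\infty$. Given integers $P_n$, we form an array from the first $P_n$ coordinates of $n$ independent copies of $\mathcal X$.

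For a pregaussian population, (1.2) holds because a centered Gaussian measure on a separable Banach space charges every ball about the origin. This connection with small balls goes back to Dudley (1967). Sudakov's inequality makes $\{\mathcal X_j\}$ totally bounded in $L^2$. The squares are therefore uniformly integrable, and (1.1) holds as well. The population in Theorem 4.1 of Wu (2026) is pregaussian, since its Gaussian coordinates converge almost surely to the common factor.

**THEOREM 4.1.** *Let $\mathcal X$ be pregaussian, let $P_n$ be nondecreasing with $P_n\to\infty$, and let $x_n\to x$ for any $x\in(0,\infty)$. Then statements (i)–(iv) of Theorem 3.2 are equivalent. Moreover, for every $\varepsilon>0$,*

$$\limsup_nD_n(x_n)\ge c\min\Big\{1,\limsup_n\Lambda_n(\varepsilon)\Big\},\tag{4.1}$$

*where $c>0$ depends only on $x,\varepsilon$ and the covariance. The corresponding assertions hold for absolute maxima.*

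PROOF. We may assume $\varepsilon<1/(2x)$. Define

$$h_n=n\,\mathbb P\big(\varepsilon\sqrt n\le\mathcal X_j\le2\varepsilon\sqrt n\text{ for some }j\le P_n\big).$$

For large $n$, this is at most the quantity (3.2). Theorem 3.1 gives

$$D_n(x_n)\ge c\min\{1,h_n\}-o(1).$$

Any entry of size at least $\varepsilon\sqrt n$ lies in $[\varepsilon\sqrt{4^kn},2\varepsilon\sqrt{4^kn}]$ for some $k\ge0$. Its column is still retained at sample size $4^kn$. Hence

$$\Lambda_n(\varepsilon)\le\sum_{k\ge0}4^{-k}h_{4^kn}\le\frac43\sup_{m\ge n}h_m.$$

This proves (4.1).

In particular, (i) implies (3.4), so Theorem 3.2 gives (ii)–(iv). Statements (ii)–(iv) do not involve $x_n$ and are equivalent by Theorem 3.2 with threshold one. Finally, (ii) implies (i). □

Thus the limits $M_n\Rightarrow\max\{G,1\}$ and $H_n\Rightarrow G$ of Wu's first example cannot be reproduced by increasing projections of a pregaussian population. An observation too large to affect a high threshold at one sample size does affect it at a later one.

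We now retain all coordinates. Write

$$\mathcal M_n=\sup_{j\ge1}|U_{nj}|,\qquad\mathcal H=\sup_{j\ge1}|\mathcal Z_j|,\qquad F=\sup_{j\ge1}|\mathcal X_j|.$$

If $\mathcal H$ is finite almost surely, it is integrable, and (2.1) shows that its law is continuous.

**COROLLARY 4.2.** *For a pregaussian population and any one $x>0$,*

$$\boxed{\limsup_n\mathbb P(\mathcal M_n>x)\le\mathbb P(\mathcal H>x)\quad\Longleftrightarrow\quad(W_{nj})_{j\ge1}\Rightarrow\mathcal Z\ \text{ in }\ell^\infty.}\tag{4.2}$$

*Furthermore, for some $c>0$ depending only on $x$ and the covariance,*

$$\limsup_n\mathbb P(\mathcal M_n>x)\ge\mathbb P(\mathcal H>x)+c\min\Big\{1,\limsup_{t\to\infty}t^2\mathbb P(F>t)\Big\}.\tag{4.3}$$

PROOF. Let $\rho(j,k)=\|\mathcal X_j-\mathcal X_k\|_{L^2}$. The right side of (4.2) is equivalent to asymptotic $\rho$-equicontinuity of $W_n$ in probability, and $\mathcal Z$ has uniformly $\rho$-continuous paths; see van der Vaart and Wellner (1996, Section 1.5).

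Assume the left side. For every nondecreasing $P_n\to\infty$, we have $M_n^{\rm abs}\le\mathcal M_n$ and $H_n^{\rm abs}\uparrow\mathcal H$. Theorem 4.1 provides couplings with $\max_{j\le P_n}|W_{nj}-\mathcal Z_j|\to_{\mathbb P}0$.

If equicontinuity failed, there would be $\varepsilon>0$ and $n_1<n_2<\cdots$ such that

$$\mathbb P\Big(\sup_{\rho(j,k)\le1/r}|W_{n_rj}-W_{n_rk}|>\varepsilon\Big)>\varepsilon\qquad(r\ge1).$$

By monotone convergence, each inequality already holds on finitely many coordinates. Choose $P_n$ to include them. This contradicts the couplings and the uniform continuity of $\mathcal Z$.

Conversely, the central limit theorem gives $T_n^{\rm abs}\Rightarrow\mathcal H$ for every $P_n\to\infty$. Indeed, $T_n^{\rm abs}$ eventually lies between any fixed finite maximum and the full supremum. Choose a nondecreasing $P_n\to\infty$ with

$$\mathbb P(\mathcal M_n>x)\le\mathbb P(M_n^{\rm abs}>x)+1/n,$$

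and apply Theorem 4.1.

For (4.3), choose $P_n$ so that $\mathbb P(\max_{j\le P_n}|\mathcal X_j|>\sqrt n)\ge\mathbb P(F>\sqrt n)-n^{-2}$. Then use (4.1) for absolute maxima with $\varepsilon=1$. □

The implication from right to left in (4.2) is standard in empirical process theory. So is the necessity of $t^2\mathbb P(F>t)\to0$ for the ordinary central limit theorem (Ledoux and Talagrand, 1991, Chapter 10). The new assertions are the converse implication and the lower bound (4.3).

Consistent estimation of the critical value does not change the conclusion. Let $\mathbb P(\mathcal H>c_\alpha)=\alpha\in(0,1)$ and $\hat c_n\to_{\mathbb P}c_\alpha$. For some deterministic $\eta_n\to0$, we have $\hat c_n\le c_\alpha+\eta_n$ with probability tending to one. In the setting of Theorem 4.1, identity (3.9) therefore gives

$$\limsup_n\mathbb P\Big(\max_{j\le P_n}|t_{nj}|>\hat c_n\Big)>\alpha$$

whenever the two-sided coupling in (iv) does not exist.

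## 5. Sharpness and scope

Without pregaussianity, self-normalization can succeed where ordinary normalization fails. The envelope condition remains necessary as long as the support of $\mathcal H$ reaches below one, and this boundary is exact.

**THEOREM 5.1.** *Consider fixed populations with centered coordinates of variance one.*

(a) *If $\mathbb P(\mathcal H<1)>0$ and $\mathcal M_n\Rightarrow\mathcal H$, then $t^2\mathbb P(F>t)\to0$ as $t\to\infty$.*

(b) *For every $\kappa\in(0,1]$ there is a population, with uniformly bounded marginal moments of each order, such that $\mathcal H$ is finite and has essential infimum $\kappa$, and*

$$F=\sup_jW_{nj}=\infty\qquad\text{almost surely for every }n.$$

*Nevertheless, $\mathbb P(\mathcal M_n>x)\to\mathbb P(\mathcal H>x)$ for all $x>(1+\kappa^2)/(2\kappa)$. For $\kappa=1$, we have $d_{\rm K}(\mathcal M_n,\mathcal H)\to0$.*

PROOF. (a) Choose $0<x'<x<1$ such that $\beta=\mathbb P(\mathcal H<x')>0$ and $x$ is a continuity point of the law of $\mathcal H$. Choose $K$, and then $C$, so that

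$$2/K^2\le\beta/4,\qquad(C-K)/\sqrt{C^2+K^2}>x.$$

Mark row $i$ if $|\xi_{ij}|>C$ for some $j$, and let $J_i$ be the first such column. Put $q=\mathbb P(F>C\sqrt n)$ and $N=\min\{n,\lceil\beta/(4q)\rceil\}$, with $N=n$ if $q=0$.

Fix an integer $r$. For $i\le N$, let $C_i$ require that row $i$ be the first marked row and that

$$\Big|\sum_{l\ne i}\xi_{lJ_i}\Big|\le K,\qquad\sum_{l\ne i}\xi_{lJ_i}^2\le K^2,\qquad\max_{j\le r}\Big|\sum_{l\ne i}\xi_{lj}\Big|<x'.$$

Condition on row $i$. Markov's inequality and the finite-dimensional central limit theorem give

$$\mathbb P(C_i)\ge q\{\beta-\beta/4-\beta/4-o(1)\}\ge q\beta/3$$

for large $n$.

The $C_i$ are disjoint, and $|U_{nJ_i}|>x$ on $C_i$. On their union, $\max_{j\le r}|U_{nj}|\le x$ outside an event of probability $o(1)$. This is because the first $r$ columns have $V_j\to_{\mathbb P}1$ and $\max_i|\xi_{ij}|\to_{\mathbb P}0$. Hence

$$\mathbb P(\mathcal M_n>x)\ge\mathbb P\Big(\max_{j\le r}|\mathcal Z_j|>x\Big)+\frac\beta3\min\{nq,\beta/4\}-o(1).$$

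Letting $n\to\infty$ and then $r\to\infty$ forces $nq\to0$. This proves (a).

(b) Let $Y,G_2,G_3,\dots$ be standard normal and let $\omega$ be uniform on $[0,1)$, all independent. Let $I_{\ell k}$, $1\le k\le2^\ell$, be the dyadic intervals of length $2^{-\ell}$. Put $a_j=\kappa/\sqrt{2\log j}$. The coordinates are the standardized versions of

$$Y+a_jG_j\quad(j\ge2),\qquad Y+\ell\big(\mathbf 1\{\omega\in I_{\ell k}\}-2^{-\ell}\big)\quad(\ell\ge1).\tag{5.1}$$

Marginal moments are uniformly bounded because $\sup_\ell\ell^s2^{-\ell}<\infty$ for every $s$. Following the intervals that contain one sample point shows that $F$ and $\sup_jW_{nj}$ are infinite.

In the Gaussian counterpart, the noise in the second family is independent of $(Y,G_2,\dots)$. It has variance at most $\ell^22^{-\ell}$ at level $\ell$, so it belongs to $c_0$ almost surely. Its small balls therefore have positive probability. For the first family,

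$$\limsup_ja_jG_j=\kappa=-\liminf_ja_jG_j\qquad\text{almost surely},$$

and $\mathbb P(\sup_ja_j|G_j|\le\kappa')>0$ whenever $\kappa'>\kappa$. Consequently $|Y|+\kappa\le\mathcal H<\infty$, and the essential infimum of $\mathcal H$ is $\kappa$.

Now take a sample, and write $\tilde Y=n^{-1/2}\sum_iY_i$. Gaussian concentration shows that, with probability tending to one,

$$\Big(\sum_iG_{ij}^2\Big)^{1/2}\le2\sqrt n+2\sqrt{\log j}\qquad\text{for all }j\ge2.$$

Use the triangle inequality for large $j$ and the law of large numbers for the finitely many others. It follows that $V_j\to_{\mathbb P}1$ uniformly over the first family, whose numerators are exactly Gaussian.

Let $\mathcal M_n^{(r)}$ be the supremum of $|U_j|$ over that family and the levels $\ell\le r$ of the second. It converges in law to the corresponding Gaussian supremum, which is at most $\mathcal H$. Also,

$$\mathcal M_n^{(r)}\ge|\tilde Y|+\kappa-o_{\mathbb P}(1).\tag{5.2}$$

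We claim that, for every $\varepsilon>0$,

$$\lim_{r\to\infty}\limsup_n\mathbb P\Big(\sup_{\ell>r,\,k}|U_{n,\ell k}|>\sqrt{\tilde Y^2+1}+\varepsilon\Big)=0.\tag{5.3}$$

Standardization cancels in these ratios, so we work with (5.1) directly.

First consider $r<\ell\le3\log_2n$. The normalized numerator is $\tilde Y+\nu_{\ell k}$, where

$$\sum_{r<\ell\le3\log_2n}\sum_k\mathbb E\nu_{\ell k}^4\le3\sum_{\ell>r}\ell^42^{-\ell}+O\big((\log n)^5/n\big).$$

To bound the denominator, discard the rows whose $\omega_i$ lies in the level-$r$ interval containing $I_{\ell k}$. The law of large numbers then gives, uniformly,

$$V_{\ell k}\ge\sqrt{1-2^{-r}}-r2^{-r}-o_{\mathbb P}(1).$$

These two bounds prove the claim for this range.

Next consider $\ell>3\log_2n$. With probability at least $1-1/n$, no interval at these levels contains two sample points. Each column then equals $Y_i+O(n^{-2})$ in all rows but at most one. Deleting that row leaves a self-normalized sum $\tilde Y+o_{\mathbb P}(1)$, uniformly over the columns. By the Cauchy–Schwarz inequality, restoring one row increases the square of a self-normalized sum by at most one; Wu, Guo and Zhou (2026) also use this deletion bound. This proves (5.3).

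If $x>(1+\kappa^2)/(2\kappa)$, then $\sqrt{(x-\kappa)^2+1}<x$. By (5.2) and (5.3),

$$\lim_{r\to\infty}\limsup_n\mathbb P(\mathcal M_n^{(r)}\le x<\mathcal M_n)=0.$$

Thus $\limsup_n\mathbb P(\mathcal M_n>x)\le\mathbb P(\mathcal H>x)$. The reverse inequality for the lower limit holds at every $x$ by finite-dimensional convergence.

When $\kappa=1$, both tails also tend to one for $x<1$. Hence $\mathcal M_n\Rightarrow\mathcal H$, and continuity of the limit gives convergence in Kolmogorov distance. □

Part (b) shows that Corollary 4.2 can fail when the small-ball condition holds for all radii above an arbitrarily small $\kappa$. Our equivalences also do not cover diverging Gaussian maxima, such as those of independent coordinates, where self-normalization is known to enlarge the admissible dimension. Nor do they control relative errors at diverging thresholds, where further obstructions occur (Wu, Guo and Zhou, 2026, Example 2.3).
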